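# Sharp Dimension Bounds for Conjugate Points and Cut Loci in Free Flight

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global optimality guarantees for free flight trajectories exclude a neighborhood of the conjugate points. We determine how large the set of these points can be. Consider a wind of class $C^k$ on $\mathbb R^n$, $k\ge2$ real, that is uniformly slower than the aircraft. The destinations that are conjugate of order $j$ along an optimal trajectory have Hausdorff dimension at most
$$n-1-j+\min\Big\{\frac{j}{k-2},\frac{j+1}{k-1}\Big\}.$$
For all $1\le j<n$ and $2\le k<\infty$, a compactly supported wind attains this value. In the plane, the conjugate points of a $C^3$ wind can have dimension one, and for $2\le k<3$ the cut locus can have dimension $2/(k-1)$. The upper bound extends to Finsler metrics and, for smooth data, proves a conjecture of Angulo Ardoy and Guijarro. It also implies that a nonempty cut locus of a point in a complete $C^k$ Finsler $n$-manifold has integer dimension if $k\ge n+1$. For every $2\le k<n+1$ this fails for a Riemannian metric on the $n$-sphere.

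## 1 Introduction

An aircraft that is not tied to an airway network can save time and fuel by adapting its ground track to the wind. Several tracks may be locally optimal, so a flight planner needs a way to identify the global optimum. The Hamilton-Jacobi-Bellman (HJB) equation provides this information, but its solution is irregular on the cut locus $\Sigma\cup\Gamma$. Here $\Sigma$ consists of the destinations with several optimal trajectories, and $\Gamma$ of the conjugate points, where optimal trajectories focus.

Borndörfer, Jocas and Weiser [4] solve the planar HJB equation by finite elements and place a trust region around the cut locus. They assume a $C^3$ wind and rely on two geometric premises. First, the cut locus consists of countably many Lipschitz curves. Second, the neighborhood $\Gamma_\tau$ of $\Gamma$ on which their error estimate is unavailable can be neglected, because $\Gamma$ is regarded as zero-dimensional [4, Remark 1]. We ask how much smoothness each premise needs.

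For integer $k\ge3$, Cannarsa, Mennucci and Sinestrari [6], and Pignotti [15] for exit time problems, bound the dimension of $\Gamma\setminus\Sigma$ by $n-2+2/(k-1)$. Mennucci [14] covers the conjugate parameters by graphs of class $C^{k-2}$. For $2<k<3$ and sufficiently smooth Hamiltonians, this gives the bound $n-(k-2)$. Li and Nirenberg [12] prove that the cut locus of a $C^{2,1}$ boundary has locally finite $(n-1)$-dimensional measure, and that $C^{2,\alpha}$ with $\alpha<1$ does not suffice. For $C^{1,1}$ curves, the closure of the singular set can have positive area [13]. Bounds for generic data are given in [5].

For smooth metrics, Itoh and Tanaka [11] show that the cut locus has integer dimension, and that $\Gamma$ has dimension at most $n-2$; see also [3]. Angulo Ardoy and Guijarro [1] obtain the bound $n-3$ for conjugate points of order two, and conjecture $n-1-j$ for order $j$ [1, Sec. 2.5 of the arXiv version]. In the other direction, Itoh and Sabau [10] construct $C^k$ metrics with fractal cut loci on spheres whose dimension grows exponentially in $k$.

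We determine the largest possible dimension for every order $j$ and every real $k\ge2$ (Theorems 1 and 2). It follows that $C^{n+1}$ is the exact threshold for integer dimension of the cut locus (Theorem 3). In the setting of [4], the first premise fails for suitable $C^k$ winds whenever $2\le k<3$, and no finite smoothness forces $\Gamma$ to have dimension zero.

For $j=1$ and integer $k\ge3$, our upper bound is what the argument of [11] gives when derivatives are counted, and we do not claim it as new. To our knowledge, the general bound, its sharpness and the threshold $n+1$ are new. We use generating functions and Yomdin's approach to Sard's theorem [17]. Building a convex body from balls along a tree is the idea of [10], and turning a prescribed boundary into a wave front goes back to Weinstein [16]. Sharpness requires optimizing the first construction and performing the second without losing a derivative.

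Sec. 2 introduces the model, proves the upper bound, constructs the extremal winds and treats the dimension of the cut locus. Sec. 3 returns to planar free flight. The appendix shows how a wind produces a prescribed front.

## 2 Conjugate Points of Optimal Trajectories

We normalize the airspeed to one. For a stationary wind $w:\mathbb R^n\to\mathbb R^n$ with $\sup|w|<1$, the minimum flight time $u$ from an origin $x_0$ solves $H(x,\nabla u)=1$, where
$$H(x,p)=|p|+w(x)\cdot p .$$
For real $k$, class $C^k$ means that the derivatives of order $\lfloor k\rfloor$ are continuous and locally Hölder with exponent $k-\lfloor k\rfloor$. We write $\dim$ for Hausdorff dimension.

The upper bounds hold more generally. A *navigation problem of class* $C^k$, $k\ge2$, consists of:

- a connected smooth manifold of dimension $n\ge2$;
- a Hamiltonian $H$ that is positively 1-homogeneous in $p$, and for $p\ne0$ is positive and $C^k$ with $(H^2)_{pp}$ positive definite;
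- an origin set $\mathcal K$, which is a point or a closed domain with compact $C^k$ boundary.

Travel time is length in the Finsler metric dual to $H$, and $u$ is the minimum time from $\mathcal K$. We assume completeness: the points reachable from a compact set in bounded time form a relatively compact set.

Let $\Xi$ be the $(n-1)$-manifold of covectors with $H=1$ that are based at the origin point, or are outer conormals of $\partial\mathcal K$. The *ray* with initial value $\xi\in\Xi$ solves
$$y_t=H_p(y,p),\qquad p_t=-H_x(y,p).$$
The map $(\xi,t)\mapsto(y,p)$ is a Lagrangian immersion of class $C^{k-1}$, and $p\cdot dy=dt$.

**Definition 1 (Conjugate Points).** A pair $(\xi,t)$ with $t>0$ is *optimal* if $u(y(\xi,t))=t$. Its *order* is the dimension of the kernel of the Jacobian $y_{\xi,t}$. For $1\le j\le n-1$, let $\Gamma_j$ be the image under $y$ of the optimal pairs of order $j$, and put $\Gamma=\bigcup_j\Gamma_j$. Let $\Sigma$ be the set of points reached by at least two optimal pairs. The *cut locus* is $\Sigma\cup\Gamma$.

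Every point outside $\mathcal K$ is reached by an optimal pair. For any pair, optimal or not, we have in local coordinates
$$u(x)\le t+p\cdot(x-y)+C|x-y|^2\qquad\text{for $x$ near } y=y(\xi,t),\tag{1}$$
locally uniformly in $(\xi,t)$. To see this, add to the last piece of the ray a displacement growing linearly from $0$ to $x-y$, and expand the travel time to second order.

Thus $u$ is locally semiconcave outside $\mathcal K$ and is not differentiable on $\Sigma$. The singular set of a semiconcave function is countably $(n-1)$-rectifiable [7, Ch. 4], so $\dim\Sigma\le n-1$.

Throughout, with $j/0=\infty$,
$$d_j(k):=\min\Big\{\frac j{k-2},\ \frac{j+1}{k-1}\Big\}.$$

### 2.1 The Upper Bound

We first describe the rays near a conjugate point by one scalar function.

**Lemma 1 (Normal Form).** *Let $k>2$, and let $(\xi_0,t_0)$ be optimal of order $j\ge1$. There are local coordinates $x=(\sigma,z',z'')\in\mathbb R\times\mathbb R^{n-1-j}\times\mathbb R^j$ such that the following holds near $(\xi_0,t_0)$. Here $s$ denotes the $z''$-component of $p$.*

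*(a) Both $(\xi,\sigma)$ and $(\sigma,z',s)$ are $C^{k-1}$ coordinates on the set of pairs. The function $G:=t-s\cdot z''$ is $C^k$ in $(\sigma,z',s)$, and $z''=-G_s$. A pair has order $j$ if and only if $G_{ss}=0$.*

*(b) The function $\Theta:=-\operatorname{tr}G_{ss}$ is $C^{k-2}$. Along each ray it increases with $\sigma$ at a rate bounded below by a positive constant.*

*(c) If $k\ge3$, then $\{\Theta=0\}$ is a graph $\sigma=\lambda(z',s)$ with $\lambda\in C^{k-2}$, and $\lambda_s=0$ at every optimal pair of order $j$.*

*Proof.* Choose coordinates $(\sigma,z)$ with $p=d\sigma$ and $y_t=\partial_\sigma$ at the base pair, and write $p=(p_\sigma,q)$. Locally, $\{H=1\}$ is a graph $p_\sigma=-\tilde H(\sigma,z,q)$ with $\tilde H\in C^k$ and $\tilde H_{qq}$ positive definite. Parametrized by $\sigma$, the rays satisfy
$$dz/d\sigma=\tilde H_q,\qquad dq/d\sigma=-\tilde H_z .$$
The order is the dimension of $\ker z_\xi$. After a linear change of $z$, the image of $z_\xi$ at the base pair is $\{z''=0\}$. Write $q=(q',s)$ accordingly.

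(a) At the base pair, suppose that $z'_\xi v=0$. Then $z_\xi v=0$. By the Lagrangian property, $q_\xi v$ annihilates the image of $z_\xi$, so $q'_\xi v=0$. If also $s_\xi v=0$, then $v=0$, because $(y,p)$ is an immersion. Hence $(\sigma,z',s)$ are coordinates.

From $p\cdot dy=dt$ we obtain
$$dG=p_\sigma\,d\sigma+q'\cdot dz'-z''\cdot ds .$$
The coefficients are $C^{k-1}$, so $G\in C^k$ and $y=(\sigma,z',-G_s)$. The order is therefore the dimension of $\ker G_{ss}$.

(b) In the coordinates $(\xi,\sigma)$ we have $-G_{ss}=z''_\xi V$, where $V$ consists of the last $j$ columns of the inverse of $\partial(z',s)/\partial\xi$. By the linearized ray equations, this matrix has a continuous $\sigma$-derivative.

At the base pair, $z''_\xi=0$, $z_\xi V=0$, $q'_\xi V=0$ and $s_\xi V=I$. There the derivative equals the block $\tilde H_{ss}$, which is positive definite. Take the trace and shrink the neighborhood.

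(c) Let $(\sigma_1,z_1',s_1)$ be optimal of order $j$, with endpoint $x_1=(\sigma_1,z_1',z_1'')$. Keep $\sigma_1,z_1'$ fixed and put $f(s)=G(s)+s\cdot z_1''$. Then $f(s_1)=u(x_1)$, and the first two derivatives of $f$ vanish at $s_1$.

Apply (1) to the pair $(\sigma_1,z_1',s)$ and the destination $x_1$. This gives
$$f(s_1)\le f(s)+C|G_s(s)-G_s(s_1)|^2=f(s)+O(|s-s_1|^4).$$
The cubic Taylor term of $f$ at $s_1$ is thus nonnegative. Being odd, it vanishes. Hence $G_{sss}=0$, and so $\Theta_s=0$, at every optimal pair of order $j$.

At the base pair the ray has $dz'/d\sigma=0$. Together with $\Theta_s=0$ and (b), this gives $\Theta_\sigma>0$ in the coordinates $(\sigma,z',s)$. The implicit function theorem yields $\lambda$, with $\lambda_s=-\Theta_s/\Theta_\sigma$. ∎

We also need a standard fact from semialgebraic geometry.

**Lemma 2** [17, Ch. 4]**.** *Let $A$ be the subset of a closed cube of side $\ell$ in $\mathbb R^j$ defined by two polynomial inequalities of degree at most $N$. Then $A$ has at most $C$ connected components. Any two points of a component are joined within it by a curve of length at most $C\ell$. The constant $C$ depends only on $j$ and $N$.*

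**Theorem 1 (Dimension Bound).** *For a navigation problem of class $C^k$, $k\ge2$, and $1\le j\le n-1$,*
$$\dim\Gamma_j\le n-1-j+d_j(k).$$
*In particular, $\dim\Gamma_j\le n-1-j$ for smooth data.*

*Proof.* For $k=2$ the bound is $n$, so let $k>2$. Countably many small neighborhoods as in Lemma 1 cover the optimal pairs of order $j$. Let $Z$ be the set of such pairs in one neighborhood. It suffices to cover $y(Z)$, for all small $r$, by
$$C\,r^{-(n-1-j)-d_j(k)}\tag{2}$$
balls of radius $Cr$. There are two cases.

(i) $2<k<3$. Here $d_j(k)=(j+1)/(k-1)$. Since $\Theta=0$ on $Z$, Lemma 1(b) shows that any two of its elements satisfy
$$|\sigma_1-\sigma_2|\le C|\Theta(\xi_1,\sigma_2)-\Theta(\xi_2,\sigma_2)|\le C|\xi_1-\xi_2|^{k-2}.$$
Put $r=\ell^{k-1}$ and divide the $\xi$-domain into $O(\ell^{-(n-1)})$ cubes of side $\ell$. Over each cube, the $\sigma$-values of $Z$ lie in $O(1/\ell)$ intervals of length $r$.

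Consider a resulting box that meets $Z$, and expand about a point of $Z$ in it. Up to an error $O(r)$, the map $y$ is an affine function of $\xi$ of rank $n-1-j$. The image of the box is therefore covered by $C(\ell/r)^{n-1-j}$ balls of radius $Cr$. The total is $C\ell^{-(j+1)}r^{-(n-1-j)}$, which is (2).

(ii) $k\ge3$. Let $\ell^{k-1}\le r\le\ell^{k-2}$. Divide the $(z',s)$-domain into cells $I'\times I$, where $I'$ is a cube of side $r$ and $I$ a cube of side $\ell$. Fix a cell and $z_0'\in I'$, and set
$$B(s)=G_{ss}\big(\lambda(z_0',s),z_0',s\big),\qquad \Lambda(s)=\lambda_s(z_0',s).$$
These functions are uniformly bounded in $C^{k-2}$ and $C^{k-3}$, respectively. If a point of $Z$ lies over $(z',s)\in I'\times I$, Lemma 1 gives
$$|B(s)|\le Cr\le C\ell^{k-2},\qquad |\Lambda(s)|\le Cr^{\min\{1,k-3\}}\le C\ell^{k-3}.$$

On $I$, Taylor polynomials approximate $B$ and $\Lambda$ within $C\ell^{k-2}$ and $C\ell^{k-3}$. Bounding the squared norms of these polynomials defines a set $A\subset I$ as in Lemma 2. It contains all the values $s$ just considered, and
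$$|B|\le C\ell^{k-2},\qquad|\Lambda|\le C\ell^{k-3}\qquad\text{on }A .$$

Let $A_0$ be a component of $A$, and fix $s_0\in A_0$. Integrating $\Lambda$ along the curves of Lemma 2 shows that $\lambda(z_0',A_0)$ lies in an interval $J$ of length $C\ell^{k-2}$. Since $G_{ss}$ is Lipschitz, $|G_{ss}(\sigma,z_0',s)|\le C\ell^{k-2}$ on $J\times A_0$. Integrating along the same curves, now at fixed $\sigma$, gives
$$|G_s(\sigma,z_0',s)-G_s(\sigma,z_0',s_0)|\le C\ell^{k-1}\le Cr\qquad(\sigma\in J,\ s\in A_0).$$
The points of $Z$ over $I'\times A_0$ are thus mapped within distance $Cr$ of the arc
$$\sigma\mapsto\big(\sigma,z_0',-G_s(\sigma,z_0',s_0)\big),\qquad\sigma\in J,$$
whose length is at most $C\ell^{k-2}$.

Summing over cells and components, we cover $y(Z)$ by
$$C\,r^{-(n-1-j)}\,\ell^{-j}\,\frac{\ell^{k-2}}r$$
balls of radius $Cr$. The choices $r=\ell^{k-2}$ and $r=\ell^{k-1}$ give the two terms of $d_j(k)$. ∎

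The bound for smooth data is the one conjectured in [1].

### 2.2 Construction of Extremal Winds

Fix $j\ge1$ and $2\le k<\infty$. We construct a convex body $D\subset\mathbb R^{j+1}$ with many inscribed osculating balls, and then use part of its boundary as a wave front.

Fix a point $e$ of the unit sphere $S^j$ and small numbers $\ell_0,\eta>0$. For $m\ge1$, put
$$\ell_m=\frac{\ell_{m-1}}{100\,m},\qquad A_m=\eta\,2^{-m}\ell_m^{k-2}.$$
We define a rooted tree whose vertices $Q$ carry points $e_Q\in S^j$. The root has generation $0$ and carries $e$. If $P$ has generation $m-1$, its children carry a maximal $10\ell_m$-separated subset of the cap $\{\nu\in S^j:|\nu-e_P|\le\ell_{m-1}/10\}$.

For each $Q$ of generation $m\ge1$, choose a vector
$$v_Q=a_Q\nu_Q,\qquad A_m\le a_Q\le2A_m,\quad \nu_Q\in S^j,\quad|\nu_Q-e_Q|\le\ell_m/10 .\tag{3}$$
The *zone* of $Q$ is the closed cap $|\nu-\nu_Q|\le2\ell_m$, and its *core* is the open cap $|\nu-\nu_Q|<\ell_m$. By the triangle inequality, zones of one generation are disjoint. Those of the first generation lie in $\{|\nu-e|<\ell_0\}$, and every later zone lies in the core of its parent.

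Let $g$ be smooth and convex, with $g(t)=1-t$ for $t\le1/2$ and $g(t)=0$ for $t\ge2$. Define convex functions on $\mathbb R^{j+1}$ by
$$\Phi_Q(\nu)=a_Q\ell_m^2\;g\Big(\frac{1-\nu\cdot\nu_Q}{\ell_m^2}\Big).$$
On the sphere, $1-\nu\cdot\nu_Q=|\nu-\nu_Q|^2/2$. Hence $\Phi_Q$ vanishes near points of $S^j$ outside the zone. Near points of the core it is affine with gradient $v_Q$. Everywhere, $\nabla\Phi_Q$ lies on the segment $[0,v_Q]$. For $\nu\in S^j$, set
$$\varphi(\nu)=1+\sum_Q\Phi_Q(\nu),\qquad c(\nu)=\sum_Q\nabla\Phi_Q(\nu),\qquad R(\nu)=\varphi(\nu)-c(\nu)\cdot\nu .$$
At most one term per generation is nonzero, so $c$ is continuous.

On $S^j$, the sum over generation $m$ has $C^i$ norm at most $C_iA_m\ell_m^{2-i}$ for each integer $i$. By interpolation, its $C^k$ norm is at most $C\eta2^{-m}$. Hence $\|\varphi-1\|_{C^k}\le C\eta$, uniformly in the choices (3).

For small $\eta$, $\varphi$ is therefore the support function of a convex body $D$ with positive radii of curvature. Its boundary is parametrized by $\varphi\nu+\nabla_{S^j}\varphi$. This parametrization and the normal $\nu$ are $C^{k-1}$, so $\partial D$ is $C^k$. It tends to the unit sphere in $C^2$ as $\eta\to0$.

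An infinite branch $\omega=(Q_1,Q_2,\dots)$ determines a unique $\nu_\omega$ lying in all its zones. We call $c(\nu_\omega)=\sum_m v_{Q_m}$ a *leaf*, and denote the set of leaves by $L$.

**Lemma 3 (Inscribed Balls).** *The cut locus of the Euclidean distance from $\partial D$ inside $D$ is $c(S^j)$. It is contained in the union of $L$ and countably many segments. Every leaf is conjugate of order $j$.*

*Proof.* Summing the tangent inequalities of the convex functions $\Phi_Q$ gives
$$\varphi(\nu')\ge R(\nu)+c(\nu)\cdot\nu'\qquad(\nu'\in S^j),\tag{4}$$
with equality at $\nu'=\nu$. The right side is the support function of the ball with center $c(\nu)$ and radius $R(\nu)$. This ball lies in $D$ and touches $\partial D$ at the point with normal $\nu$. The inward normal from that point is thus optimal up to $c(\nu)$. There are two cases.

(i) $\nu=\nu_\omega$ for a branch $\omega$. For every $Q$, the point $\nu$ is in the core or outside the zone. So each tangent inequality is an equality near $\nu$. The sums over generations converge in $C^2$, hence both sides of (4) have the same 2-jet at $\nu$. All $j$ principal radii equal $R(\nu)$, and $c(\nu)$ is conjugate of order $j$.

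(ii) $\nu$ lies in finitely many zones. Then $c(\nu)$ is a finite sum of vectors $v_Q$ plus a point of one segment $[0,v_Q]$.

If $\nu$ lies in the zone of some $Q$ but not in its core, then $c$ and $R$ are the same at all points of $S^j$ at the same distance from $\nu_Q$. Otherwise $c$ and $R$ are constant near $\nu$. Either way the ball has a second contact point, so $c(\nu)\in\Sigma$.

In both cases, no larger ball with the same contact point fits into $D$. Every smaller one has a single contact point, and its radius is below all principal radii there. So $c(\nu)$ is the only point of the cut locus on the optimal part of this normal. ∎

**Lemma 4 (Dimension of the Leaves).** *Choose the vectors $v_Q$ independently and uniformly in the regions (3). Then $\dim L\ge d_j(k)$ almost surely.*

*Proof.* Let $\mu$ be the probability measure on branches that divides mass equally among children. A vertex of generation $m-1$ has at least $C^{-1}(\ell_{m-1}/\ell_m)^j$ children. Since $\ell_m=\ell_0/(100^m m!)$, factors exponential in $m$ are $\ell_m^{o(1)}$. Hence the pairs of branches that first differ in generation $m$ have $\mu\otimes\mu$-measure at most $\ell_m^{\,j-o(1)}$. The diagonal has measure zero.

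The region (3) has volume comparable to $A_m^{j+1}\ell_m^j$ and lies in a tube of radius $A_m\ell_m$. For every $x\in\mathbb R^{j+1}$, $\rho>0$ and $0\le\beta\le j+1$, it follows that
$$\mathbb P(|v_Q-x|\le\rho)\le C\min\Big\{1,\ \frac\rho{A_m},\ \frac{\rho^{j+1}}{A_m^{j+1}\ell_m^j}\Big\}\le C\Big(\frac\rho{A_m}\Big)^\beta\ell_m^{-(\beta-1)_+}.$$

Suppose that $\omega$ and $\omega'$ first differ in generation $m$. The vector $v_{Q_m}$ occurs once in $c(\nu_\omega)-c(\nu_{\omega'})$ and is independent of all other terms. Conditioning on those terms and summing over $m$ yields
$$\mathbb E\;\mu\otimes\mu\big\{|c(\nu_\omega)-c(\nu_{\omega'})|\le\rho\big\}\le C\rho^\beta\sum_m\ell_m^{\,j-(k-2)\beta-(\beta-1)_+-o(1)}.$$
The series converges if $(k-2)\beta<j$ and $(k-1)\beta<j+1$, that is, if $\beta<d_j(k)$.

For $0<\alpha<\beta$, the energy $\iint|c(\nu_\omega)-c(\nu_{\omega'})|^{-\alpha}\,d\mu\,d\mu$ therefore has finite expectation. A set carrying a probability measure of finite $\alpha$-energy has dimension at least $\alpha$ [9, Ch. 4]. Let $\alpha$ increase to $d_j(k)$ along a sequence. ∎

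**Theorem 2 (Sharpness).** *Let $1\le j\le n-1$ and $2\le k<\infty$. There are a compactly supported wind $w\in C^k(\mathbb R^n,\mathbb R^n)$ with $\max|w|<1$ and an origin $x_0$ such that*
$$\dim\Gamma_j=n-1-j+d_j(k).$$

*Proof.* Write $x=(x',x'')\in\mathbb R^{j+1}\times\mathbb R^{n-1-j}$ and let $x_0=(2e,0)$. Choose a smooth compact domain $K_0$, strictly star-shaped about $x_0$, that avoids $\{|x'|<1\}$ and whose boundary contains a neighborhood of $(e,0)$ in the cylinder $\{|x'|=1\}$. Its radial function can be obtained by interpolating between the distance along rays to the cylinder and the constant $1/2$. Fix $\ell_0$ so small that
$$\{(\nu,x''):\nu\in S^j,\ |\nu-e|\le2\ell_0,\ |x''|\le2\ell_0\}\subset\partial K_0 .$$

Construct $D$ with $\dim L\ge d_j(k)$, and let $\rho_D$ be its radial function. Let $K$ be the image of $K_0$ under
$$(x',x'')\mapsto\big(\rho_D(x'/|x'|)\,x',\,x''\big).$$
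Then $\partial K$ is $C^k$ and tends to $\partial K_0$ in $C^2$ as $\eta\to0$. The set $K$ avoids the interior of $D\times\mathbb R^{n-1-j}$. For small $\eta$, the boundaries of these two sets coincide near all points
$$\big(c(\nu)+R(\nu)\nu,\ x''\big),\qquad|\nu-e|\le\ell_0,\quad|x''|\le\ell_0 .$$

By (4), the outer normal of $K$ from such a point is optimal up to $(c(\nu),x'')$. If $\nu=\nu_\omega$, this endpoint has order exactly $j$, since the remaining principal curvatures vanish. For the Euclidean distance from $K$, we thus have
$$L\times\{|x''|\le\ell_0\}\subset\Gamma_j .$$

For small $\eta$, Lemma 5(a) in the appendix provides a $C^k$ wind for which the origin $x_0$ has this same set $\Gamma_j$. So $\dim\Gamma_j\ge n-1-j+d_j(k)$, and Theorem 1 gives equality. ∎

### 2.3 The Dimension of the Cut Locus

Let $t_c(\xi)\in(0,\infty]$ be the supremum of the times for which $(\xi,t)$ is optimal. We use the following classical facts, and only for $k\ge3$; see [2, Ch. 8] and [8].

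- The function $t_c$ is continuous.
- Before time $t_c(\xi)$, the ray has order zero and is the only optimal ray to its current point.
- At a finite $t_c(\xi)$, the ray has positive order or meets a second optimal ray.

The cut locus is therefore the image of the *cut pairs* $(\xi,t_c(\xi))$ with $t_c(\xi)<\infty$.

**Theorem 3 (Integer Dimension).** *Let $n\ge2$.*

*(a) For a navigation problem of class $C^k$ with $k\ge n+1$, a nonempty cut locus has dimension $n-1-j$, where $j\ge0$ is the least order of a cut pair.*

*(b) If $2\le k<n+1$, every number in $(1,n/(k-1)]$ is the dimension of the cut locus of a point for some $C^k$ Riemannian metric on $S^n$.*

*Proof.* (a) We follow the reduction of Itoh and Tanaka [11], with Theorem 1 in place of the smooth Sard theorem. For $j<i\le n-1$ we have $i\le k-2$, so $d_i(k)\le1$ and
$$\dim\Gamma_i\le n-i\le n-1-j .$$

It remains to treat the cut pairs of order $j$. Their initial values $\xi$ form a nonempty open set, because $t_c$ is continuous, the order is upper semicontinuous, and $j$ is minimal.

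If $j=0$, these pairs form a continuous graph over an open subset of $\Xi$, near which $y$ is a local diffeomorphism. Their image has dimension at least $n-1$. It lies in $\Sigma$, so its dimension is exactly $n-1$.

If $j\ge1$, apply Lemma 1 at one of these pairs. By part (b), each nearby ray meets $\{\Theta=0\}$ at most once, and it does so at its cut pair. Thus, locally, the whole graph $\sigma=\lambda(z',s)$ consists of optimal pairs of order $j$. On it, $\lambda_s=0$ and $G_{ss}=0$. The endpoint map
$$(z',s)\mapsto\big(\lambda,z',-G_s(\lambda,z',s)\big)$$
is therefore independent of $s$. Its image is a $C^1$ graph of dimension $n-1-j$. Countably many such graphs cover the image of the cut pairs of order $j$.

(b) Write the given number as $n/(k'-1)$ with $k\le k'<n+1$. It equals $d_{n-1}(k')$. Construct $D\subset\mathbb R^n$ with $j=n-1$ and smoothness $k'$. By Lemmas 3 and 4 and Theorem 1, its cut locus has dimension $n/(k'-1)$. Lemma 5(b) realizes this set as the cut locus of a point on $S^n$. ∎

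For integer $k\ge2$, cut loci of noninteger dimension thus occur for $C^k$ metrics on $S^k$, and on no complete manifold of lower dimension.

## 3 Consequences for Planar Free Flight

In the plane, $\Gamma=\Gamma_1$. Theorems 1 and 2, together with $\dim\Sigma\le1$, give the following largest possible dimensions for $C^k$ winds with $\sup|w|<1$.

| Smoothness | $k=2$ | $2<k<3$ | $k=3$ | $3<k<\infty$ |
|---|---|---|---|---|
| $\dim\Gamma$ | $2$ | $2/(k-1)$ | $1$ | $1/(k-2)$ |
| $\dim(\Sigma\cup\Gamma)$ | $2$ | $2/(k-1)$ | $1$ | $1$ |

The last entry is attained because the cut locus has integer dimension by Theorem 3(a). For smooth winds, $\dim\Gamma=0$.

The extremal winds vanish near $x_0$. They therefore fit the restricted HJB problem of [4], with a small disc as origin set and boundary values $|x-x_0|$. For $2\le k<3$, their cut loci cannot be covered by countably many Lipschitz curves. So the assumption $w\in C^3$ behind the first premise of [4] cannot be relaxed to $C^{2,\alpha}$ for any $\alpha<1$.

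For the second premise, we use one property of the excluded region $\Gamma_\tau$ of [4, Def. 2]. Within the time horizon, it contains every point of $\Sigma\cup\Gamma$ at distance at most $\tau$ from $\Gamma$.

**Corollary 1 (Size of the Excluded Region).** *Let $n=2$ and $3\le k<\infty$. Take the wind of Theorem 2 and a sufficiently large time horizon. For every $\varepsilon>0$ and all sufficiently small $\tau$,*
$$\mathcal H^1\big((\Sigma\cup\Gamma)\cap\Gamma_\tau\big)\ge\tau^{\,1-\frac1{k-2}+\varepsilon}.$$

*Proof.* Let $X$ be the image under $c$ of the arc $|\nu-e|\le\ell_0$. It is connected and contains $L\subset\Gamma$. It lies in the cut locus of the wind, since the second contact points in Lemma 3 can be chosen in the same arc.

Lower box dimension is at least Hausdorff dimension. So for small $\tau$ there are at least $\tau^{-1/(k-2)+\varepsilon}$ disjoint open discs of radius $\tau$ centered in $L$. The connected set $X$ contains each center and leaves each disc. It therefore has length at least $\tau$ in each disc, and these pieces lie in $\Gamma_\tau$. ∎

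Under the hypothesis $k=3$ of [4], the length of the part of the cut locus excluded from the error estimate thus admits no bound $O(\tau^a)$ with $a>0$.

## A Appendix

Prescribing a $C^k$ arrival time and solving the HJB equation for the wind gives only a $C^{k-1}$ wind. We avoid this loss by letting the wind depend on the value of an auxiliary function, but not on its gradient.

**Lemma 5 (Prescribed Fronts).** *Let $2\le k<\infty$.*

*(a) Let $K_0\subset\mathbb R^n$ be a smooth compact domain, strictly star-shaped about $x_0$. Let $K$ be a compact domain whose boundary is $C^k$ and sufficiently $C^2$-close to $\partial K_0$. There is a $C^k$ wind supported in $K\setminus\{x_0\}$, with $\max|w|<1$, for which the sets $\Sigma$ and $\Gamma_j$ of the origin $x_0$ are those of the Euclidean distance from $K$.*

*(b) Let $D\subset\mathbb R^n$ be a convex body whose boundary is $C^k$ and sufficiently $C^2$-close to the unit sphere. There is a $C^k$ Riemannian metric on $S^n=\mathbb R^n\cup\{\infty\}$, Euclidean on $D$, for which the cut locus of $\infty$ is that of $\partial D$ inside $D$.*

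*Proof.* (a) Let $\delta_0$ and $\delta$ be the signed distances to $\partial K_0$ and $\partial K$, positive outside, and put $N=\nabla\delta_0$. Choose $b>0$ such that $\delta_0$ is smooth and $(x-x_0)\cdot N>0$ on $\{|\delta_0|\le5b\}$.

*A smooth wind with front $\partial K_0$.* Let $\chi=\chi(\delta_0)$ be a smooth nondecreasing cutoff, equal to $0$ for $\delta_0\le-4b$ and to $1$ for $\delta_0\ge-3b$. For large $T$, put
$$U_0=(1-\chi)|x-x_0|+\chi\,(T+\delta_0).$$
In the transition layer, $\nabla U_0$ is a combination of two unit vectors at an acute angle, with coefficients at least $1-\chi$ and $\chi$. Hence $|\nabla U_0|\ge1/\sqrt2$. The wind
$$w_0=\frac{1-|\nabla U_0|}{|\nabla U_0|^2}\,\nabla U_0 ,$$
extended by zero outside that layer, is smooth. It satisfies $\max|w_0|<1$ and $|\nabla U_0|+w_0\cdot\nabla U_0=1$ on $K_0\setminus\{x_0\}$.

*Changing the front to $\partial K$.* Let $a=a(\delta_0)$ be a smooth cutoff, equal to $0$ for $\delta_0\le-2b$ and to $1$ for $\delta_0\ge-b$. On $\{-3b\le\delta_0\le b\}$ we seek a small function $V$ and set
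$$U=U_0+aV,\qquad \kappa=1+a'V,\qquad w=(\kappa^{-1}-1)N .$$
Then $\nabla U=\kappa N+a\nabla V$, and direct calculation gives
$$|\nabla U|+w\cdot\nabla U-1=a\,E(x,V,\nabla V),$$
where
$$E(x,V,P)=\frac{2\kappa\,N\cdot P+a|P|^2}{|\kappa N+aP|+\kappa}+(\kappa^{-1}-1)\,N\cdot P .\tag{5}$$
The function $E$ is smooth for small $(V,P)$, including where $a=0$. Moreover, $E(x,0,0)=0$ and $E_P(x,0,0)=N$.

For $|\delta_0|\le b$ we have $E=|N+P|-1$. There $V=\delta-\delta_0$ solves $E=0$. This function is $C^k$ and small in $C^2$. Continue it inward from $\partial K_0$ along the characteristics
$$\dot x=E_P,\qquad\dot V=P\cdot E_P,\qquad\dot P=-E_x-PE_V .$$

For zero data, the projected characteristics are the normal segments that foliate $\{-3b\le\delta_0\le0\}$. Our initial values $(V,P)$ are $C^{k-1}$ and small in $C^1$. The projected characteristics, parametrized by $\delta_0$, therefore still define a $C^{k-1}$ diffeomorphism onto this collar.

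The method of characteristics gives a small solution with $V$ and $\nabla V=P$ both in $C^{k-1}$. Thus $V\in C^k$. It follows that $w$ is $C^k$, small, and supported in $\{-2b\le\delta_0\le-b\}$. For $\delta_0\le-3b$, use $w_0$ and $U_0$. Outside $K$, use $w=0$ and $U=T+\operatorname{dist}(\cdot,K)$.

*Verification.* The function $U$ equals $|x-x_0|$ near $x_0$ and $T+\delta$ near $\partial K$. It is a $C^k$ solution of $H(x,\nabla U)=1$ near $K\setminus\{x_0\}$, and it is 1-Lipschitz in the calm air outside. So it grows at rate at most one along every flight, which gives $U\le u$.

Conversely, follow $H_p(x,\nabla U)$ backward from a point of $K$. The curve stays in $K$ and decreases $U$ at unit rate, so it reaches $x_0$ after time $U(x)$. A point outside $K$ is first joined to a nearest point of $K$. Hence $u=U$.

The rays from $x_0$ are the integral curves of this $C^{k-1}$ vector field. They neither meet nor focus in $K\setminus\{x_0\}$, and at time $T$ they parametrize $\partial K$ diffeomorphically. Afterwards they follow its outer normals for as long as they are optimal. This proves (a).

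(b) Start with a smooth rotationally symmetric metric on $S^n$ that is Euclidean on $\{|x|\le2\}$. Put $\delta_0=1-|x|$ and $b=1/10$, and let $\delta$ be the signed distance to $\partial D$, positive inside $D$. The distance $U_0$ from $\infty$ equals $T+\delta_0$ on the Euclidean part, for some $T$.

Repeat the last two steps with the metric $\kappa^2|dx|^2$ in place of the wind. The equation is now $|\nabla U|=\kappa$, which amounts to dropping the last term of (5). All properties of $E$ used above remain valid. The resulting metric is $C^k$. The distance from $\infty$ has no cut points outside the interior of $D$, and it equals $T+\operatorname{dist}(\cdot,\partial D)$ in $D$. ∎
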